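# A SHORT PROOF OF THE BIAS AND VARIANCE EXPANSIONS IN KERNEL REGRESSION FOR MULTINOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short derivation of the asymptotic bias and variance of the power-divergence kernel estimators of Okumura and Naito. The estimator is obtained from the individual trials by averaging, transforming, averaging again and transforming back, and one elementary lemma controls all four operations. The only multinomial moments to be evaluated are the mean and the covariance. The remainder terms of the original theorem turn out to be too small in some cases. We prove the expansions with valid remainders, recover the original ones under an explicit condition, and show that this condition is necessary. Asymptotic normality follows from the same argument.

KEYWORDS: Multinomial data; Kernel smoothing; Power-divergence measure; Delta method; Power mean.

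## 1 Introduction

We consider kernel smoothing of multinomial responses with $r\ge2$ categories. Independent vectors $\mathbf Y_i\sim\mathrm{MN}(p_1(x_i),\dots,p_r(x_i);N_i)$ are recorded at the points $x_i=(i-1)/K$, $i=1,\dots,K$. The curve $\mathbf p(\cdot)=(p_1(\cdot),\dots,p_r(\cdot))^T$ is to be recovered from the proportions $\bar{\mathbf Y}_i=\mathbf Y_i/N_i$. We fix $x\in(0,1)$ and write $N=N_1$. The curves and their derivatives are evaluated at $x$ when no argument is shown.

Okumura and Naito [11] localized the power divergence of Cressie and Read [6] with a kernel $\phi$ and a bandwidth $h$. For each real $\lambda$ this leads to the estimator $\hat{\mathbf p}$ with components

$$
\hat p_j=\frac{\{\sum_i w_i\bar Y_{ij}^{\lambda+1}\}^{1/(\lambda+1)}}{\sum_{\ell}\{\sum_i w_i\bar Y_{i\ell}^{\lambda+1}\}^{1/(\lambda+1)}},\qquad
w_i=\frac{\phi(d_i/h)}{\sum_k\phi(d_k/h)},\qquad d_i=x_i-x. \tag{1}
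$$

The choice $\lambda=0$ gives the Nadaraya-Watson estimator, and geometric means are used for $\lambda=-1$. Their main result ([11], Theorem 1) assumes smoothness and the rates

$$
Kh^{3+\varepsilon}=O(1),\qquad Nh^{2-\varepsilon}=O(1)\qquad\text{for some }0<\varepsilon<1. \tag{2}
$$

It states that

$$
\mathrm{Bias}[\hat p_j]=\frac{\lambda}{2N}b_{1j}+h^2b_{2j}+O\Big(\frac1{Kh}+\frac{h^2}{N}\Big), \tag{3}
$$

$$
V[\hat p_j]=\frac{p_j(1-p_j)R(\phi)}{NKh}+O\Big(\frac1{N^2Kh}+\frac h{NK}\Big). \tag{4}
$$

Here $R(\phi)=\int\phi^2$, $\mu_k(f)=\int t^kf(t)\,dt$, and

$$
b_{1j}=1-rp_j,\qquad
b_{2j}=\frac{\mu_2(\phi)}2\Big\{p_j''+\lambda\Big(\frac{(p_j')^2}{p_j}-p_j\sum_\ell\frac{(p_\ell')^2}{p_\ell}\Big)\Big\}.
$$

The proof in [11] is the only earlier one known to us. It expands each power mean as a function of $K$ variables and then expands the ratio in (1). The resulting terms are evaluated through a formula for mixed multinomial moments, and the tails of the two expansions are not estimated. We work instead in the fixed dimension $r$, where a single lemma on central moments gives both the leading terms and the error bounds.

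The ingredients are classical. Moment expansions for bounded smooth functions of averages go back to Cramér ([5], Section 27.7); see also Oehlert [10]. The principle that smooth maps preserve the orders of cumulants is developed in James and Mayne [9] and Bhattacharya and Puri [3], and weighted observations are treated by Withers and Nadarajah [13]. Our Lemma 1 is a fourth-order form of this principle, and we prove it in full. For identically distributed data, power means have been analysed as transformed averages by de Carvalho [7], Barczy and Burai [2] and Akaoka et al. [1]. Formula (1) also appears, without an asymptotic theory, in Tsagris et al. [12]. What shortens the present proof is that the same lemma applies within each design point and across design points.

One qualification is needed: read literally, (3) and (4) are not always true. For example, (3) omits a term of order $N^{-2}$, which can dominate the stated remainder even for constant curves. We therefore prove the expansions with the same leading terms and corrected remainders, without using (2). We then deduce (3) and (4) for exactly those kernels and designs for which the original theorem holds.

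Section 2 rewrites the estimator, Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Appendix.

## 2 Kernel Estimator

### 2.1 Representation

We use the Box-Cox transformation [4], normalized at $p_j$:

$$
\psi_j(t)=\int_{p_j}^t(z/p_j)^\lambda\,dz,\qquad
\psi_j(p_j)=0,\quad\psi_j'(p_j)=1,\quad\psi_j''(p_j)=\lambda/p_j. \tag{5}
$$

Since $\psi_j(t)$ is an affine function of $t^{\lambda+1}$, or of $\log t$ if $\lambda=-1$, the numerator in (1) equals $\psi_j^{-1}(\sum_iw_i\psi_j(\bar Y_{ij}))$.

Let $D=[0,1]^r$ if $\lambda>-1$, and $D=\prod_j[p_j/2,1]$ if $\lambda\le-1$. Put $\Psi(\mathbf y)=(\psi_1(y_1),\dots,\psi_r(y_r))^T$ on $D$ and $\Psi=\mathbf 0$ elsewhere. Define

$$
\mathbf S=\sum_iw_i\Psi(\bar{\mathbf Y}_i),\qquad
G_j(\mathbf s)=\frac{\psi_j^{-1}(s_j)}{\sum_\ell\psi_\ell^{-1}(s_\ell)},
$$

with $G(\mathbf s)=\mathbf p$ wherever the last formula is undefined. Then

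$$
\hat{\mathbf p}=G(\mathbf S)\quad\text{whenever }\bar{\mathbf Y}_i\in D\text{ for all }i\text{ with }w_i>0. \tag{6}
$$

For $\lambda>-1$ this is always the case. For $\lambda\le-1$ a zero count can leave (1) undefined, and $\hat{\mathbf p}$ may then be taken to be any probability vector.

Both maps are bounded, $\Psi$ is smooth near $\mathbf p$, and $G$ is smooth near $\mathbf 0$. With $\mathbf 1=(1,\dots,1)^T$, (5) gives

$$
G(\mathbf 0)=\mathbf p,\qquad G'(\mathbf 0)=P:=I-\mathbf p\mathbf 1^T. \tag{7}
$$

### 2.2 Approximation Errors

Put $u_i=Khw_i^2$. The errors made in replacing kernel sums by their usual approximations are

$$
\delta=\Big|\sum_iw_id_i\Big|,\qquad
\gamma=\Big|\sum_iu_i-R(\phi)\Big|+\Big|\sum_iu_id_i\Big|,
$$

$$
\beta=\Big|\sum_iw_i\mathbf p(x_i)-\mathbf p-\tfrac12h^2\mu_2(\phi)\mathbf p''\Big|+\Big|\sum_iw_id_i^2-h^2\mu_2(\phi)\Big|.
$$

These numbers are nonrandom and do not depend on $\lambda$ or the $N_i$. They already occur for the Nadaraya-Watson estimator. Lemma 2 shows that they tend to zero. For a symmetric kernel of bounded variation and $C^3$ curves, it gives

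$$
\beta+\delta=O(K^{-1}+h^3),\qquad\gamma=O((Kh)^{-1}). \tag{8}
$$

## 3 Theoretical Performance

### 3.1 Asymptotics for Estimators

Limits are taken as $K\to\infty$ with $\lambda$ fixed. We write $\tau=(NKh)^{-1}$, $\mathbf b_k=(b_{k1},\dots,b_{kr})^T$, $\Sigma(z)=\mathrm{diag}(\mathbf p(z))-\mathbf p(z)\mathbf p(z)^T$ and $\Sigma=\Sigma(x)$.

**ASSUMPTION 1** $h\to0$, $Kh\to\infty$, $N\to\infty$, and $N_i/N=1+O(h^2)$ uniformly in $i$. If $\lambda\le-1$, then also $\log(Kh)=o(N)$.

**ASSUMPTION 2** $\phi$ is a continuous probability density that vanishes outside $[-1,1]$, and $\mu_1(\phi)=0$.

**ASSUMPTION 3** Each curve $p_j(\cdot)$ is positive and of class $C^2$ on $[0,1]$.

The smoothness required here is that of the weakest case, $n=0$, of [11]. Nonnegativity of $\phi$ is required in Section 7 of [11], and $Kh\to\infty$ is implicit in the use of Riemann sums there. The logarithmic condition makes it unlikely that (1) is undefined.

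**Theorem 1** *Under Assumptions 1-3,*

$$
E[\hat{\mathbf p}]-\mathbf p=\frac\lambda{2N}\mathbf b_1+h^2\mathbf b_2+O(N^{-2}+h^3+\tau+\beta+\delta),
$$

$$
\mathrm{Cov}[\hat{\mathbf p}]=\tau\{R(\phi)\Sigma+O(N^{-1}+h^2+\gamma+\delta)\}.
$$

The next result is the corresponding form of Theorem 2 of [11].

**Theorem 2** *Under Assumptions 1-3, $\tau^{-1/2}(\hat{\mathbf p}-E[\hat{\mathbf p}])\to_d\mathcal N(\mathbf 0,R(\phi)\Sigma)$. If moreover $\sqrt{NKh^5}\to\rho<\infty$ and $N^{-2}+\delta=o(\tau^{1/2})$, then*

$$
\tau^{-1/2}\Big(\hat{\mathbf p}-\mathbf p-\frac\lambda{2N}\mathbf b_1\Big)\to_d\mathcal N(\rho\mathbf b_2,R(\phi)\Sigma).
$$

Suppose that the rates in (2) are exact, that is, $K\asymp h^{-3-\varepsilon}$ and $N\asymp h^{-2+\varepsilon}$. Then $\tau^{1/2}\asymp h^2$. By Lemma 2, the condition on $N^{-2}+\delta$ then holds for all $0<\varepsilon<1$ and all kernels of bounded variation.

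### 3.2 The Original Remainders

Under (2) we have $h^3=o((Kh)^{-1})$ and $h^2=o(N^{-1})$. Since also $\tau\le(Kh)^{-1}$, Theorem 1 immediately gives the original formulas.

**Corollary 1** *Under Assumptions 1-3 and (2), the expansions (3) and (4) hold provided that*

$$
Kh=O(N^2),\qquad\beta+\delta=O((Kh)^{-1}),\qquad\gamma+\delta=O(N^{-1}). \tag{9}
$$

Condition (9) implies $\log(Kh)=o(N)$, so every real $\lambda$ is covered. In the setting of (8), which includes the Epanechnikov kernel used in [11], it suffices that $N=O(Kh)$ and $Kh=O(N^2)$. For exact rates this means $\varepsilon\le2/3$.

The following converse shows that imposing (9) loses nothing.

**Proposition 1** *Fix an integer $n\ge0$, and a kernel and sequences $h,N_i$ satisfying (2), Assumption 2 and the first sentence of Assumption 1. Suppose that (3) and (4) hold for $\lambda\in\{0,1\}$, all $r$ and all positive curves of class $C^{n+2}$. Then (9) holds for all such curves.*

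In particular, (3) fails for exact rates with $2/3<\varepsilon<1$. Equation (16) below gives an explicit counterexample.

### 3.3 Asymptotics for Bias-Adjusted Estimators

The adjusted estimator $\tilde{\mathbf p}=\hat{\mathbf p}-\lambda(2N)^{-1}(\mathbf 1-r\hat{\mathbf p})$ of [11] satisfies

$$
\tilde{\mathbf p}-\mathbf p=\Big(1+\frac{\lambda r}{2N}\Big)(\hat{\mathbf p}-\mathbf p)-\frac\lambda{2N}\mathbf b_1.
$$

This identity and the inequality $h^2/N\le N^{-2}+h^4$ give the following.

**Corollary 2** *Theorems 1 and 2 and Corollary 1 hold for $\tilde{\mathbf p}$, with the term $\lambda(2N)^{-1}\mathbf b_1$ deleted.*

## 4 Discussion

The representation (6) explains the form of the expansions. The first derivatives in (5) and (7) are free of $\lambda$, and hence so is the leading variance. The parameter enters the leading bias only through $\psi_j''(p_j)=\lambda/p_j$, which is why that bias is linear in $\lambda$. This curvature acts on two sources of spread among the proportions. Sampling noise produces $\mathbf b_1$, and the slope of the curve across the window produces the $\lambda$-dependent part of $\mathbf b_2$.

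Our results concern a fixed interior point and nonrandom smoothing parameters. Theorems 3 and 4 of [11], on the data-based choice of these parameters, are not treated here.

## Appendix

The two lemmas are stated and proved at the end. The proof of Theorem 1 uses only Lemma 1.

A family of random vectors, indexed by $K$ and possibly by $i$, is said to have *scale* $v=v_K\in(0,1]$ if, uniformly, its mixed central moments of order two are $O(v)$ and those of orders three and four are $O(v^2)$. Only indices with $w_i>0$ are considered, so $|d_i|\le h$. The Riemann sum $(Kh)^{-1}\sum_i\phi(d_i/h)$ tends to 1. Hence $\max_iw_i=O((Kh)^{-1})$ and $\sum_iu_i=O(1)$.

*Proof of Theorem 1.* We may replace $\hat{\mathbf p}$ by $G(\mathbf S)$. For $\lambda>-1$ they are equal. For $\lambda\le-1$, use (6) and Hoeffding's inequality [8], $\Pr(\bar Y_{ij}\le p_j(x_i)-t)\le e^{-2N_it^2}$, with $t=p_j/4$. The two vectors differ with probability $O(Khe^{-cN})=O(\tau^2)$ for some $c>0$. As they are bounded, their means and covariances differ by $O(\tau^2)$.

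The indicator vector of a single trial has scale 1. Applying parts (a) and (b) of Lemma 1 alternately, we find that $\bar{\mathbf Y}_i$ and $\Psi(\bar{\mathbf Y}_i)$ have scale $1/N$, and that $\mathbf S$ has scale $\tau$. Since $\mathrm{Cov}[\bar{\mathbf Y}_i]=\Sigma(x_i)/N_i$, part (b) also gives

$$
E[\Psi_j(\bar{\mathbf Y}_i)]=\psi_j(p_j(x_i))+\frac{a_j(x_i)}{N_i}+O(N^{-2}),\qquad
\mathrm{Cov}[\Psi(\bar{\mathbf Y}_i)]=\frac{A(x_i)}{N_i}+O(N^{-2}). \tag{10}
$$

Here $a_j(z)=\frac12\psi_j''(p_j(z))\Sigma_{jj}(z)$ and $A(z)=\Psi'(\mathbf p(z))\Sigma(z)\Psi'(\mathbf p(z))^T$ are $C^2$ near $x$. By (5),

$$
a_j(x)=\frac\lambda2(1-p_j),\qquad A(x)=\Sigma,\qquad
\psi_j(p_j(x_i))=p_j(x_i)-p_j+\frac{\lambda(p_j')^2}{2p_j}d_i^2+O(h^3).
$$

For any $C^2$ function $g$, linear approximation at $x$ gives

$$
\sum_iw_ig(x_i)=g(x)+O(h^2+\delta),\qquad\sum_iu_ig(x_i)=R(\phi)g(x)+O(h^2+\gamma).
$$

Now sum the two formulas in (10) with weights $w_i$ and $w_i^2$, respectively. The mean $\mathbf m=E[\mathbf S]$ satisfies $|\mathbf m|=O(N^{-1}+h^2+\delta)$. Using $h^2/N\le N^{-2}+h^4$, we obtain more precisely

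$$
m_j=\frac{\lambda(1-p_j)}{2N}+\frac{h^2\mu_2(\phi)}2\Big(p_j''+\lambda\frac{(p_j')^2}{p_j}\Big)+O(N^{-2}+h^3+\beta+\delta), \tag{11}
$$

$$
\mathrm{Cov}[\mathbf S]=\tau\{R(\phi)\Sigma+O(N^{-1}+h^2+\gamma)\}. \tag{12}
$$

Since $\delta\le h$, we have $\mathbf m\to\mathbf 0$. Thus Lemma 1(b) applies to $G$, and with (7) it yields

$$
E[G(\mathbf S)]=G(\mathbf m)+O(\tau)=\mathbf p+P\mathbf m+O(|\mathbf m|^2+\tau), \tag{13}
$$

$$
\mathrm{Cov}[G(\mathbf S)]=G'(\mathbf m)\mathrm{Cov}[\mathbf S]G'(\mathbf m)^T+O(\tau^2)
=P\,\mathrm{Cov}[\mathbf S]P^T+O(\tau|\mathbf m|+\tau^2). \tag{14}
$$

Finally, $(P\mathbf y)_j=y_j-p_j\sum_\ell y_\ell$ and $\sum_\ell p_\ell''=0$. So $P$ maps the two leading terms of (11) to $\lambda(2N)^{-1}\mathbf b_1$ and $h^2\mathbf b_2$. Also $P\Sigma P^T=\Sigma$, because $\Sigma\mathbf 1=\mathbf 0$. Substituting (11) and (12) into (13) and (14), and noting that $\tau=O(N^{-1})$, proves the theorem. ∎

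*Proof of Theorem 2.* By (12) and Lemma 2, the covariance of $\tau^{-1/2}(\mathbf S-\mathbf m)$ tends to $R(\phi)\Sigma$. The fourth moments of its independent centred summands add up to

$$
\tau^{-2}\sum_iw_i^4\,O(N^{-2})=O((Kh)^{-1})\to0.
$$

Lyapunov's theorem gives $\tau^{-1/2}(\mathbf S-\mathbf m)\to_d\mathcal N(\mathbf 0,R(\phi)\Sigma)$. By (7) and (13), $\hat{\mathbf p}-E[\hat{\mathbf p}]=P(\mathbf S-\mathbf m)+o_P(\tau^{1/2})$, and the first assertion follows.

Under the additional conditions, $\tau^{-1/2}h^2\to\rho$. Since $\beta=O(\delta)+o(h^2)$ by Lemma 2, the bias remainder in Theorem 1 is $o(\tau^{1/2})$. This gives the second assertion. ∎

*Proof of Proposition 1.* We test (3) and (4) on $r=2$ and $p_1(z)=2/3+\kappa(z-x)^k$, with $\kappa\in\{0,1/4\}$ and $k\in\{1,2\}$. Recall that $h^2=o(N^{-1})$, and put $\bar d=\sum_iw_id_i$.

First let $\lambda=1$. Then $\psi_j(t)=(t^2-p_j^2)/(2p_j)$, and

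$$
G_1(\mathbf s)=\frac{2\sqrt{1+3s_1}}{2\sqrt{1+3s_1}+\sqrt{1+6s_2}}
=\frac23+\frac{s_1-2s_2}3-\frac7{12}s_1^2+\frac13s_1s_2+\frac53s_2^2+O(|\mathbf s|^3). \tag{15}
$$

For $\kappa=0$ we have exactly $\mathbf m=(1/6,1/3)^T\sum_iw_i/N_i$. The first equality in (13) gives

$$
\mathrm{Bias}[\hat p_1]=-\frac1{6N}+\frac{3+o(1)}{16N^2}+O(\tau). \tag{16}
$$

The leading terms of (3) add up to $-1/(6N)$, so (3) forces $Kh=O(N^2)$. The remainders in (3) and (4) are therefore $O((Kh)^{-1})$ and $O(\tau/N)$.

Next let $\lambda=0$, so that $E[\hat{\mathbf p}]=\sum_iw_i\mathbf p(x_i)$. For an arbitrary curve, the norm of the remainder in (3) is the first term of $\beta$. For the test curves with $k=1$ and $k=2$, the remainders for $\hat p_1$ are $\kappa\bar d$ and $\kappa\{\sum_iw_id_i^2-h^2\mu_2(\phi)\}$. Hence $\beta+\delta=O((Kh)^{-1})$. For $k=1$ we also have

$$
\tau^{-1}V[\hat p_1]=\frac29\sum_iu_i-\frac\kappa3\sum_iu_id_i+O(h^2).
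$$

Using (4) with both values of $\kappa$ gives $\gamma=O(N^{-1})$.

Finally let $\lambda=1$, $k=1$, $\kappa=1/4$ and $\mathbf e=(1,-1)^T$. Then $\Sigma=\frac29\mathbf e\mathbf e^T$, and (10) gives $\mathbf m=\kappa\bar d\,\mathbf e+O(N^{-1})$. By (15), $G_1'(\mathbf m)\mathbf e=1+\frac32\kappa\bar d+O(N^{-1})$. From (12) and the first equality in (14),

$$
\tau^{-1}V[\hat p_1]=\tfrac29R(\phi)(1+3\kappa\bar d)+O(N^{-1}).
$$

Thus (4) forces $\delta=O(N^{-1})$, which completes (9). ∎

**Lemma 1**

*(a) Let $\mathbf X_i$ be independent and of scale $v$. If $c_i\ge0$, $\sum_ic_i=1$ and $\max_ic_i=O(\theta)$ with $0<\theta\le1$, then $\sum_ic_i\mathbf X_i$ has scale $\theta v$.*

*(b) Let $\mathbf X$ have scale $v$, covariance $C$, and mean $\boldsymbol\xi$ tending uniformly to $\boldsymbol\xi_0$. Let $f$ be a fixed bounded Borel map that is $C^4$ near $\boldsymbol\xi_0$. Then $f(\mathbf X)$ has scale $v$, and*

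$$
E[f(\mathbf X)]=f(\boldsymbol\xi)+\frac12\sum_{k,\ell}C_{k\ell}\,\partial_k\partial_\ell f(\boldsymbol\xi)+O(v^2), \tag{17}
$$

$$
\mathrm{Cov}[f(\mathbf X)]=f'(\boldsymbol\xi)Cf'(\boldsymbol\xi)^T+O(v^2).
$$

*Proof of Lemma 1.* (a) We have $\sum_ic_i^k=O(\theta^{k-1})$. When a central moment of the sum is expanded, every term in which some index $i$ occurs exactly once vanishes. The moments of orders two, three and four are therefore $O(\theta v)$, $O(\theta^2v^2)$ and $O(\theta^3v^2+\theta^2v^2)$.

(b) The difference between $f(\mathbf y)$ and its cubic Taylor polynomial at $\boldsymbol\xi$ is $O(|\mathbf y-\boldsymbol\xi|^4)$, uniformly over all $\mathbf y$. Within a small fixed distance of $\boldsymbol\xi$ this is Taylor's theorem. Beyond that distance it holds because $f$ and the coefficients of the cubic are bounded. Taking expectations gives (17). The constant depends on $f$ only through bounds on $|f|$ and on its derivatives up to order four in a fixed ball about $\boldsymbol\xi_0$.

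We may therefore apply (17) to products of components of $f-f(\boldsymbol\xi)$. For two factors it gives the corresponding entry of $f'(\boldsymbol\xi)Cf'(\boldsymbol\xi)^T$, up to $O(v^2)$. For three or four factors it gives $O(v^2)$, since the product and its second derivatives vanish at $\boldsymbol\xi$. These are the moments of $f(\mathbf X)$ about $f(\boldsymbol\xi)$. By (17), $E[f(\mathbf X)]-f(\boldsymbol\xi)=O(v)$, so centring at the mean changes each of them by $O(v^2)$. ∎

**Lemma 2** *Under Assumptions 1-3, $\delta=o(h)$, $\gamma=o(1)$ and $\beta=O(\delta)+o(h^2)$. If $\phi$ has bounded variation, then $\delta=O(K^{-1})$ and $\gamma=O((Kh)^{-1}+h|\mu_1(\phi^2)|)$. If in addition the curves are $C^3$, then $\beta=O(K^{-1}+h^3)$.*

*Proof of Lemma 2.* For large $K$ the points $d_i/h$ form a grid of mesh $(Kh)^{-1}$ extending over $[-1,1]$. For a continuous $g$ vanishing outside $[-1,1]$, the sum $(Kh)^{-1}\sum_ig(d_i/h)$ tends to $\int g$. The error is at most the total variation of $g$ divided by $Kh$. Taking $g(t)=t^k\phi(t)$ and $g(t)=t^k\phi(t)^2$ for $k=0,1,2$ gives

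$$
\sum_iw_id_i^k=h^k\{\mu_k(\phi)+o(1)\},\qquad\sum_iu_id_i^k=h^k\{\mu_k(\phi^2)+o(1)\},
$$

with $O((Kh)^{-1})$ in place of $o(1)$ when $\phi$ has bounded variation. This bounds $\delta$, $\gamma$ and the second term of $\beta$. For the first term, insert $\mathbf p(x_i)=\mathbf p+d_i\mathbf p'+\frac12d_i^2\mathbf p''+o(h^2)$, where the remainder is $O(h^3)$ for $C^3$ curves. ∎
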